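# Independent Rounding Is NP-Hard to Beat: Tight Approximability of Inner Product Aware Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased quantization rounds a vector at random to a few levels while preserving its mean. When the rounded vector is multiplied by correlated inputs, correlated rounding errors can cancel. White and Singal showed that the best rounding distribution is NP-hard to find, asked whether it can be approximated, and built their algorithms on independent rounding.

In this work, we show that their choice is optimal in the worst case. If the second-moment matrix of the inputs has condition number $\kappa$, their scheme is within a factor $\kappa$ of the best choice of levels and rounding distribution. We prove that a factor $\kappa-\varepsilon$ is NP-hard, for every $\kappa>1$ and every number of levels.

We also determine how much can be gained on vectors of bounded precision. For two levels and any finite set $P$ of rounding probabilities, the optimal polynomial-time ratio is exactly $\kappa-(\kappa-1)\alpha(P)$, where $\alpha(P)$ is the value of a variational problem over Gaussian scale mixtures. For $b$-bit probabilities, $\alpha=2/(b\ln 2+O(1))$. This rate is attained by rounding a semidefinite program with a truncated Student $t$ distribution with two degrees of freedom.

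## 1 Introduction

Quantized vectors, such as the rows of a compressed weight matrix, are mostly used through their inner products with other vectors. A quantizer for $w\in\mathbb R^d$ makes two choices: a set $Q\subset\mathbb R$ of at most $s$ levels, and a distribution $\mathcal D$ of rounded vectors $\hat w\in Q^d$. We write $\Omega(w,Q)$ for the distributions that are *unbiased*, meaning $\mathbb E\hat w=w$. If the input $x$ has second-moment matrix $M=\mathbb E[xx^\top]$, the average inner product variance is
$$
\mathrm{Cost}_M(\mathcal D)\triangleq \mathbb E_x\operatorname{Var}_{\hat w\sim\mathcal D}\langle \hat w,x\rangle=\mathbb E\,(\hat w-w)^\top M(\hat w-w).
$$

Work on adaptive stochastic quantization [ZLK+17, BBMV24] optimizes the first choice. For the second, it uses *standard stochastic quantization* $\mathcal D^{\mathsf{SSQ}}(w,Q)$, which rounds each entry independently to one of its two neighboring levels. White and Singal [WS26] study both choices for the cost above. The first two objectives below are theirs, and the third combines them.

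**Definition 1.1 (Average, Distributional and Joint Directional Variance).**
$$
\begin{aligned}
\mathsf{ADV}_M(w,s)&\triangleq\min_{|Q|\le s}\mathrm{Cost}_M(\mathcal D^{\mathsf{SSQ}}(w,Q)),\\
\mathsf{ADDV}_M(w,Q)&\triangleq\min_{\mathcal D\in\Omega(w,Q)}\mathrm{Cost}_M(\mathcal D),\\
\mathsf{JDV}_M(w,s)&\triangleq\inf_{|Q|\le s}\mathsf{ADDV}_M(w,Q).
\end{aligned}
$$
Here $Q$ ranges over sets whose convex hull contains every entry of $w$.

They give fast algorithms for $\mathsf{ADV}$, prove that computing $\mathsf{ADDV}$ exactly is NP-hard, and leave its approximability open. The question matters because $\mathsf{ADV}$ uses only the diagonal of $M$, and the other entries could in principle reduce the cost a great deal.

In this work, we answer the question in terms of the condition number $\kappa$ of $M$. The table gives the optimal polynomial-time ratios, up to an arbitrarily small additive constant. See Section 3 for the formal statements.

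| Problem | Rounding probabilities | Optimal ratio |
|---|---|---|
| $\mathsf{JDV}$, any fixed $s\ge2$ | unrestricted | $\kappa$ |
| $\mathsf{ADDV}$, two levels | any finite rational set $P$ | $\kappa-(\kappa-1)\alpha(P)$ |
| $\mathsf{ADDV}$, any fixed set of $s$ levels | $b$ bits, $b$ large | $\kappa-\dfrac{2(\kappa-1)}{b\ln2\pm O(\log s)}$ |

### 1.1 Preliminaries

**Offsets.** Let $w_i^\downarrow\le w_i\le w_i^\uparrow$ be the nearest levels on each side of $w_i$, and let $\Delta_i=w_i^\uparrow-w_i^\downarrow$. If $w_i\notin Q$, its *offset* is $p_i=(w_i-w_i^\downarrow)/\Delta_i$. This is the probability that $\mathcal D^{\mathsf{SSQ}}$ rounds it up. Restrictions on offsets do not apply to entries in $Q$. We write
$$
\sigma_p=\sqrt{p(1-p)},\qquad v_i=(w_i^\uparrow-w_i)(w_i-w_i^\downarrow),\qquad V=\sum_i v_i .
$$
Thus $v_i=\Delta_i^2\sigma_{p_i}^2$ when $w_i\notin Q$.

**The baseline.** Call $M$ *$\kappa$-conditioned* if $I\preceq M\preceq\kappa I$. Every $q\in Q$ satisfies $(q-w_i^\downarrow)(q-w_i^\uparrow)\ge0$. Taking expectations gives $\operatorname{Var}\hat w_i\ge v_i$ under every unbiased distribution. For $\kappa$-conditioned $M$ it follows that
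$$
V\le \mathsf{ADDV}_M(w,Q)\le\mathrm{Cost}_M(\mathcal D^{\mathsf{SSQ}})=\sum_iM_{ii}v_i\le\kappa V. \tag{1}
$$
In particular $\mathsf{JDV}\le\mathsf{ADV}\le\kappa\cdot\mathsf{JDV}$, so the exact algorithms of [WS26] are $\kappa$-approximations for the joint problem.

**Model.** All inputs are rational. Every $M\succeq0$ is the second-moment matrix of a Gaussian input distribution. Our lower bounds concern estimating the optimal value, so they apply to algorithms that list a distribution. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, they also apply to algorithms that only sample from one, because on our instances the cost can be estimated from samples.

## 2 Background and Motivation

Correlation can remove the error entirely. If $w=(\frac12,\frac12)$, $Q=\{0,1\}$ and $x_1=x_2$, then rounding one entry up and the other down preserves the inner product exactly. Discrepancy methods find such cancellations in many instances and come with additive guarantees [HSSZ24, RZ25]. Sao et al. [SMV+26] give an additive guarantee for deterministic rounding at low rank, together with barriers to exact and multiplicative guarantees.

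The closest lower bounds for unbiased rounding are those of Zhang [Zha22] and Rao and Zhang [RZ25], which build on [CNN11]. They show that it is NP-hard to distinguish zero covariance from covariance of constant operator norm. Zhang's proof bounds a trace, so after adding a multiple of the identity it already gives hardness $c\kappa$ for $\mathsf{ADDV}$, with a small constant $c>0$. This leaves room for an algorithm that beats independent rounding by a large factor.

There is good reason to expect such an algorithm. With two levels and all offsets equal to $\frac12$, the problem is a form of the little Grothendieck problem. The rounding of Rietz and Nesterov [Rie74, Nes98] then gives the ratio $\kappa-\frac2\pi(\kappa-1)$. The reduction of Briët, Regev and Saket [BRS17], which follows [GRSW16], shows that this is optimal. We do not claim this special case as new, and we use ideas from both sides of it. Thresholding a Gaussian vector also handles other marginals, and is used for that purpose in experimental design [GLT25]. Our results show, however, that no positive constant can replace $2/\pi$ once the offsets occupy many scales.

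## 3 Theoretical Results

### 3.1 Optimizing the Levels and the Rounding Distribution

**Theorem 3.1.** *Fix $s\ge2$, a rational $\kappa>1$ and a sufficiently small $\varepsilon>0$. Given $w$ and a $\kappa$-conditioned $M$ with $\mathsf{ADV}_M(w,s)>0$, it is NP-hard to distinguish*
$$
\mathsf{JDV}_M(w,s)\le\frac{1+\varepsilon}{\kappa}\,\mathsf{ADV}_M(w,s)
\qquad\text{from}\qquad
\mathsf{JDV}_M(w,s)\ge(1-\varepsilon)\,\mathsf{ADV}_M(w,s).
$$
*If $M$ is only required to be positive semidefinite, the first case can be replaced by $\mathsf{JDV}_M(w,s)=0$.*

Thus it is NP-hard to improve on the scheme of [WS26] by one percent, even when a quantizer with no error exists. We deduce this from the lower bound for fixed levels behind Theorem 3.4, by appending entries that force the choice of $Q$. See Appendix E.

### 3.2 The Exact Threshold for $\mathsf{ADDV}$

A *Gaussian scale mixture* is a variable $Z=AG$, where $G$ is standard normal, $A\ge0$ is independent of $G$, and $\mathbb EA^2<\infty$. Let $T_p(Z)$ be the maximum of $\mathbb E[XZ]$ over all couplings of $Z$ with a Bernoulli$(p)$ variable $X$.

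**Definition 3.2 (Rounding constant).** For a finite nonempty $P\subset(0,1)$, let
$$
\alpha(P)\triangleq\sup_{Z}\ \min_{p\in P}\ \frac{T_p(Z)^2}{p(1-p)},
$$
where $Z$ ranges over Gaussian scale mixtures with $\mathbb EZ^2=1$.

This is the largest squared correlation that a single scale mixture can have with a coin of each bias in $P$. For example, $T_{1/2}(Z)=\mathbb E|Z|/2=\mathbb EA/\sqrt{2\pi}$, so $\alpha(\{\frac12\})=2/\pi$.

**Theorem 3.3.** *Fix a finite nonempty set $P\subset(0,1)$ of rationals, a rational $\kappa>1$ and a sufficiently small $\varepsilon>0$. Put $\rho=\kappa-(\kappa-1)\alpha(P)$. Consider instances with $Q=\{0,1\}$, $w\in P^d$ and $\kappa$-conditioned $M$.*

1. *A randomized polynomial-time algorithm lists an exactly unbiased distribution. With probability $0.99$, its cost is at most $(\rho+\varepsilon)\,\mathsf{ADDV}_M(w,Q)$.*
2. *It is NP-hard to distinguish $\mathsf{ADDV}_M(w,Q)=V$ from $\mathsf{ADDV}_M(w,Q)\ge(\rho-\varepsilon)V$.*

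*If $\alpha(P)\le\frac12$, part 1 holds for arbitrary $Q$ and every $w$ with offsets in $P$.*

The algorithm solves a semidefinite program for the covariance of the error and samples a Gaussian vector from the solution. It multiplies the whole vector by one random scale and then thresholds each entry (Appendix B).

The reduction builds a subspace of cheap error vectors. In the YES case, this subspace supports a rounding with the correct mean in every coordinate. For offset $\frac12$ this could be arranged by negating a solution. For general offsets we arrange it with a code indexed by tuples of permutations. In the NO case, the entries of any vector in the subspace are distributed almost as a Gaussian scale mixture, and it is *the same mixture at every offset* (Appendix C).

### 3.3 Vectors of Bounded Precision

Let $P_b=\{k/2^b:0<k<2^b\}$ be the set of $b$-bit offsets.

**Theorem 3.4.** *For $b\ge19$,*
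$$
\frac{2}{b\ln2+26}\le\alpha(P_b)\le\frac{2}{b\ln2-10}.
$$
*Moreover, fix any set $Q$ of $s\ge2$ rationals, a rational $\kappa>1$, and $b$ with $b\ln2\ge2\ln s+13$. On $\kappa$-conditioned instances with offsets in $P_b$, $\mathsf{ADDV}$ can be approximated in randomized polynomial time within the first factor below, and is NP-hard to approximate within the second:*
$$
\kappa-\frac{2(\kappa-1)}{b\ln2+26},\qquad\qquad \kappa-\frac{2(\kappa-1)}{b\ln2-2\ln s-10}.
$$

This covers uniform grids in particular, and it allows rounding to levels that are not adjacent to $w_i$.

The hard instances spread the variance evenly over the $b$ dyadic ranges of offsets. Informally, each value of the common scale is useful for only a few of these ranges, but it is paid for in all of them.

For the algorithm, a plain Gaussian gives only $\Theta(b2^{-b})$ in Definition 3.2. The right choice is Student's $t$ distribution with two degrees of freedom, for which $T_p/\sigma_p$ does not depend on $p$. Its variance diverges logarithmically, and truncating it produces the term $b\ln 2$ (Appendix D).

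### 3.4 The Operator Norm Objective

The same reduction applies to the objective of [Zha22, RZ25]. For marginals of order $p$, those papers obtain a gap of order $p^2$, and they allow $p$ to depend on the dimension. For fixed $p$, we obtain a gap of order $p$.

**Corollary 3.5.** *Fix a rational $p\in(0,\frac13]$, and consider distributions on $\{0,1\}^d$ with all marginals equal to $p$. Given an orthogonal projection $B$, it is NP-hard to decide whether some such distribution has $\operatorname{Cov}(B\hat w)=0$, or all of them have $\|\operatorname{Cov}(B\hat w)\|\ge p(1-p)/5$.*

For projections this is tight up to the constant, since independent rounding achieves $p(1-p)$.

## 4 Discussion

**Limitations.**

- The lower bounds are worst-case statements. In the instances behind Theorems 3.1 and 3.4, most entries lie very close to a level. Correlated rounding may still help substantially on typical data.
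- The algorithm is meant to locate the threshold. It solves a semidefinite program, and we have not evaluated it empirically.

**Future Work.**

- We treat the precision $b$ as a constant. How small is the achievable improvement as a function of $d$ when the precision is unrestricted?
- What is the exact threshold for more than two levels when $\alpha(P)>\frac12$?

## Appendix A. Technical Preliminaries

### A.1 The Functional $T_p$

We use the standard formula [RU00]
$$
T_p(Z)=\min_{\theta\in\mathbb R}\ \{p\theta+\mathbb E(Z-\theta)_+\}. \tag{2}
$$
Indeed, $XZ\le X\theta+(Z-\theta)_+$ for $X\in\{0,1\}$. Equality holds when $\theta$ is a $(1-p)$-quantile of $Z$ and $X$ indicates the upper tail, with ties broken at random.

By (2), $T_p$ is a concave function of the law of $Z$, and $|T_p(Z)-T_p(Z')|\le\mathbb E|Z-Z'|$. It is also positively homogeneous. For symmetric $Z$, replacing $X$ by $1-X$ gives $T_p(Z)=T_{1-p}(Z)$, and Cauchy–Schwarz gives $0\le T_p(Z)\le\sigma_p\|Z\|_2$.

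### A.2 Two Results from the Literature

**Lemma A.1 (Mean central limit theorem, [Gol10]).** *Let $Y_1,\dots,Y_n$ be independent with mean zero and $|Y_k|\le B$, and let $\tau^2=\sum_k\mathbb EY_k^2$. Then $\sum_kY_k$ can be coupled with a standard normal $G$ so that $\mathbb E|\sum_kY_k-\tau G|\le B$.*

For $\tau>0$, Goldstein bounds this Wasserstein distance by $\tau^{-2}\sum_k\mathbb E|Y_k|^3$, which is at most $B$.

**Lemma A.2 (Theorem 2.1 and Lemmas 3.2 and 3.3 of [BRS17]).** *For every $\eta>0$ there is an $n$ for which the following is NP-hard. Given a finite set $J$ and a subspace $H\subseteq(\mathbb R^n)^J$ described by integer linear equations, distinguish:*

- *YES: $H$ contains a tuple of standard basis vectors $(e_{\ell(j)})_{j\in J}$.*
- *NO: every $a\in H$ satisfies $\mathbb E_j\|a_j\|_\infty\le\eta\,(\mathbb E_j\|a_j\|_2^2)^{1/2}$, where $j\in J$ is uniform.*

Here $H$ is the subspace that [BRS17, equation (6)] associates with a Smooth Label Cover instance. The NO case is their Lemma 3.3 over $\mathbb R$, applied to the identity map $\ell_2^n\to\ell_\infty^n$. Since $\|a\|_4\ge\|a\|_\infty$, this map satisfies their hypotheses for every soundness parameter $\tau\in(0,1)$.

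## Appendix B. An Approximation Algorithm for $\mathsf{ADDV}$

Let $M$ be $\kappa$-conditioned, write $\mathrm{OPT}=\mathsf{ADDV}_M(w,Q)$, and define
$$
\mathrm{SDP}=\min\{\langle M,\Sigma\rangle:\ \Sigma\succeq0,\ \Sigma_{ii}=v_i\text{ for all }i\}.
$$
With more than two levels this need not be a relaxation, because a rounding may use distant levels. The first lemma bounds the resulting loss.

**Lemma B.1.** *If $|Q|=2$, then $\mathrm{SDP}\le\mathrm{OPT}$. In general, $\mathrm{SDP}\le V+\kappa(\mathrm{OPT}-V)$.*

*Proof.* Let $y=\hat w-w$ under an optimal distribution, and let $\tau_i^2=\mathbb Ey_i^2\ge v_i$. If $|Q|=2$, then $\tau_i^2=v_i$, so $\operatorname{Cov}(y)$ is feasible.

In general, put $y_i'=y_i\sqrt{v_i}/\tau_i$, or $y_i'=0$ if $\tau_i=0$. Then $\operatorname{Cov}(y')$ is feasible. Let
$$
e=\sum_i(\tau_i^2-v_i),\qquad f=\mathbb E\,y^\top(M-I)y,
$$
so that $\mathrm{OPT}=V+e+f$. We have $\mathbb E\|y-y'\|^2=\sum_i(\tau_i-\sqrt{v_i})^2\le e$. The triangle inequality and Cauchy–Schwarz now give
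$$
\mathrm{SDP}-V\le\mathbb E\,y'^\top(M-I)y'\le\big(\sqrt f+\sqrt{(\kappa-1)e}\big)^2\le\kappa(e+f).\qquad\square
$$

Fix $c>0$ and a scale mixture $Z=AG$ with $A>0$, $\mathbb EZ^2=1$ and $T_p(Z)\ge c\sigma_p$ for all $p\in P$. Define $z_p$ by $\Pr[Z>z_p]=p$.

> **Algorithm 1: Scale Mixture Rounding**
>
> **Input:** $Q$, $M$, and $w$ with offsets in $P$. **Output:** a random $\hat w\in Q^d$.
>
> 1. Compute a solution $\Sigma$ of the semidefinite program.
> 2. Leave the entries with $v_i=0$ unchanged. On the others, set $C_{ij}=\Sigma_{ij}/\sqrt{v_iv_j}$.
> 3. Draw one copy of $A$ and an independent $g\sim\mathcal N(0,C)$. Set $Z_i=Ag_i$.
> 4. Independently for each $i$, with probability $c\sigma_{p_i}/T_{p_i}(Z)$ set $X_i=\mathbf 1[Z_i>z_{p_i}]$. Otherwise draw a fresh $X_i\sim\mathrm{Bernoulli}(p_i)$.
> 5. Return $\hat w_i=w_i^\downarrow+\Delta_iX_i$.

Step 4 makes the correlation between $X_i$ and $Z_i$ equal to $c$ in every coordinate. This lets us use Rietz's idea [Rie74] of splitting the rounded vector into a linear part and an uncorrelated remainder.

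**Lemma B.2.** *For every feasible $\Sigma$, Algorithm 1 is unbiased and has cost at most $c^2\langle M,\Sigma\rangle+\kappa(1-c^2)V$.*

*Proof.* Each $X_i$ is Bernoulli$(p_i)$, so the output is unbiased. Coordinates with $v_i=0$ have no error and have zero rows in $\Sigma$, so we ignore them. Put $y=\hat w-w$ and $u_i=\sqrt{v_i}Z_i$. Then $\mathbb E[uu^\top]=\Sigma$, and
$$
\mathbb E[y_iZ_i]=\Delta_i\cdot\frac{c\sigma_{p_i}}{T_{p_i}(Z)}\cdot T_{p_i}(Z)=c\sqrt{v_i}.
$$
The variable $g_j-C_{ij}g_i$ has mean zero and is independent of $(A,g_i,X_i)$. Hence $\mathbb E[y_iZ_j]=C_{ij}\,c\sqrt{v_i}$, which says that $\mathbb E[yu^\top]=c\Sigma$. Therefore
$$
\operatorname{Cov}(y)=c^2\Sigma+\operatorname{Cov}(y-cu).
$$
The last matrix is positive semidefinite with trace $(1-c^2)V$. Its inner product with $M$ is thus at most $\kappa(1-c^2)V$. $\square$

**Lemma B.3.** *Fix a finite rational $P$, $\kappa>1$, $\varepsilon>0$ and $c>0$ with $c^2\le\alpha(P)$. Let $\rho_c=\kappa-(\kappa-1)c^2$. A randomized polynomial-time algorithm lists an exactly unbiased distribution whose cost, with probability $0.99$, is at most $(\max\{\rho_c,\kappa c^2\}+\varepsilon)\,\mathrm{OPT}$. If $|Q|=2$, the bound is $(\rho_c+\varepsilon)\,\mathrm{OPT}$.*

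*Proof.* By decreasing $c$ slightly we may assume $c^2<\alpha(P)$. Since $T_p$ is Lipschitz, approximation in $L^2$ gives a suitable $Z$ whose scale $A$ takes finitely many positive values. This choice does not depend on the instance.

If $|Q|=2$, then Lemmas B.1 and B.2 and (1) bound the cost of Algorithm 1 by $\rho_c\mathrm{OPT}$. In general they bound it by
$$
\rho_cV+\kappa c^2(\mathrm{OPT}-V)\le\max\{\rho_c,\kappa c^2\}\,\mathrm{OPT}.
$$

**Runtime and exact unbiasedness.** Implicit constants below depend on $P$ and $\kappa$. Let $K$ be a large constant with $Kp\in\mathbb Z$ for all $p\in P$. In polynomial time we can solve the semidefinite program to additive error $V/K$. Since each $Z_i$ has bounded density, we can also simulate steps 2–5 to total variation error $1/K$. Every rounding to adjacent levels has $\|y\|^2\le\sum_i\Delta_i^2=O(V)$, so these approximations add $O(V/K)$ to the expected cost.

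Draw $K$ independent samples. In each coordinate $i$, flip as few of the $K$ bits $X_i$ as possible so that exactly $Kp_i$ of them equal one. The uniform distribution on the resulting $K$ vectors is exactly unbiased.

The expected fraction of flips in each coordinate is $O(K^{-1/2})$. The mean squared displacement of a sample is therefore $O(VK^{-1/2})$, and by Cauchy–Schwarz the expected cost grows by $O(VK^{-1/4})$. For large $K$, the total loss is at most $\frac\varepsilon2\mathrm{OPT}$.

By Markov's inequality, one trial meets the claimed bound with probability bounded away from zero. The cost of a listed distribution can be computed exactly, so we return the best of a constant number of trials. $\square$

If $c^2\le\frac12$, then $\kappa c^2\le\rho_c$. Taking $c^2=\alpha(P)$ therefore proves part 1 and the last sentence of Theorem 3.3.

## Appendix C. NP-Hardness of Approximating $\mathsf{ADDV}$

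### C.1 The Reduction

Let $Q$ be a finite set in which $0$ and $1$ are adjacent levels, and let $L=\max Q-\min Q$. For a probability vector $\mu$ on $P$, define
$$
\beta_Q(\mu)=\sup\ \sum_{p\in P}\mu_p\left(1-\frac{\mathbb E(X_p-p-\sigma_pZ)^2}{\sigma_p^2}\right). \tag{3}
$$
The supremum is over Gaussian scale mixtures $Z$ of any finite variance, and over $Q$-valued variables $X_p$ coupled with $Z$ such that $\mathbb EX_p=p$.

**Lemma C.1.** *Fix $Q$ as above, rational $P$ and $\mu$, and $\varepsilon>0$. The following is NP-hard. Given $w\in P^d$ and the rational orthogonal projection $\Pi$ onto a subspace $U\subseteq\mathbb R^d$ with $\dim U\le\varepsilon V$, distinguish:*

- *YES: some $\mathcal D\in\Omega(w,\{0,1\})$ is supported on $w+U$.*
- *NO: every $\mathcal D\in\Omega(w,Q)$ has $\mathbb E\|(I-\Pi)(\hat w-w)\|^2\ge(1-\beta_Q(\mu)-\varepsilon)V$.*

*Proof.* Let $R\ge2$ be a common denominator of $P$, so that $\sigma_p^2\ge1/(2R)$ for $p\in P$. Take an instance $(J,H)$ of Lemma A.2 with $\eta=\varepsilon/(8R^2L^2)$.

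**Construction.** Choose nonnegative integers $m_p$ proportional to $\mu_p/\sigma_p^2$, large enough that $\sum_pm_p\sigma_p^2\ge nR/\varepsilon$. Let $\xi=(\xi_1,\dots,\xi_n)$ range over the $n$-tuples of permutations of $[R]$. For each $j\in J$, $p\in P$ and $\xi$, create $m_p$ coordinates of *type* $(j,p,\xi)$, and set $w$ equal to $p$ on them. Then
$$
V=|J|\,(R!)^n\sum_pm_p\sigma_p^2,
$$
and the coordinates with offset $p$ contribute $\mu_pV$ to this sum.

Consider tuples $a=(a^1,\dots,a^R)\in H^R$ with $\sum_ra^r=0$. Let $u(a)\in\mathbb R^d$ have the value
$$
\sum_{k=1}^n\ \sum_{r=1}^R a^r_j(k)\,\mathbf 1[\xi_k(r)\le pR] \tag{4}
$$
on each coordinate of type $(j,p,\xi)$. Let $U$ be the space of all such vectors. Then $\dim U\le nR|J|\le\varepsilon V$. Since $n$, $R$ and the $m_p$ are constants, $w$ and $\Pi$ can be computed in polynomial time.

**Completeness.** Suppose $a^*=(e_{\ell(j)})_j\in H$. For $t\in[R]$, take $a^r=(\mathbf 1[r=t]-1/R)\,a^*$. By (4), the entries of $w+u(a)$ are
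$$
\mathbf 1[\xi_{\ell(j)}(t)\le pR]\in\{0,1\}.
$$
Each entry equals one for exactly $pR$ values of $t$, because $\xi_{\ell(j)}$ is a permutation. A uniformly random $t$ therefore gives an unbiased distribution on $w+U$.

**The vectors of $U$ in the NO case.** Fix $a$ as above, and put
$$
A_j^2=\frac R{R-1}\sum_r\|a_j^r\|_2^2,\qquad B_j=\sum_r\|a_j^r\|_\infty .
$$
Fix $j$ and $p$, let $\xi$ be uniformly random, and let $Y_k$ be the inner sum in (4). The $Y_k$ are independent and bounded by $B_j$ in absolute value. The indicators in $Y_k$ have mean $p$, variance $\sigma_p^2$ and pairwise covariance $-\sigma_p^2/(R-1)$. Since $\sum_ra_j^r(k)=0$, we obtain
$$
\mathbb EY_k=0,\qquad \mathbb EY_k^2=\sigma_p^2\,\frac R{R-1}\sum_ra_j^r(k)^2 .
$$
So (4) has second moment $\sigma_p^2A_j^2$. By Lemma A.1, it can be coupled with $\sigma_pA_jG$ at expected distance at most $B_j$. Note that $A_j$ does not depend on $p$.

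Summing the second moments gives the identity below. The inequality follows from the NO case of Lemma A.2, applied to each $a^r$, and Cauchy–Schwarz:
$$
\|u(a)\|^2=V\cdot\mathbb E_jA_j^2,\qquad \mathbb E_jB_j\le\eta\sqrt R\,(\mathbb E_jA_j^2)^{1/2}. \tag{5}
$$

**Soundness.** Let $\hat w\sim\mathcal D\in\Omega(w,Q)$ and $y=\hat w-w$. For each outcome, choose $a$ with $u(a)=\Pi y$. We have $\|\Pi y\|^2\le L^2d\le2RL^2V$, so (5) gives $\mathbb E_jB_j\le2\eta RL$.

Draw $j$ uniformly and independently of $\hat w$, and let $A=A_j$. For each $p$ with $\mu_p>0$, choose a uniformly random coordinate among those with this $j$ and offset $p$. Let $X_p$ and $S_p$ be the entries of $\hat w$ and $\Pi y$ there. Since $\mathcal D$ is unbiased, $\mathbb EX_p=p$.

Apply the coupling above conditionally on $(\hat w,j)$. The variable $G$ is standard normal given $(\hat w,j)$, so it is independent of $A$. Thus $Z=AG$ is a Gaussian scale mixture whose law does not depend on $p$, and
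$$
\mathbb ES_p^2=\sigma_p^2\,\mathbb EZ^2,\qquad\mathbb E|S_p-\sigma_pZ|\le2\eta RL.
$$
Expanding the squares and using $|X_p-p|\le L$ yields
$$
\mathbb E(X_p-p-S_p)^2\ge\mathbb E(X_p-p-\sigma_pZ)^2-4\eta RL^2 .
$$
There are $\mu_pV/\sigma_p^2$ coordinates with offset $p$. Hence
$$
\mathbb E\|y-\Pi y\|^2=V\sum_p\frac{\mu_p}{\sigma_p^2}\,\mathbb E(X_p-p-S_p)^2\ge\big(1-\beta_Q(\mu)-8\eta R^2L^2\big)V.\qquad\square
$$

**Corollary C.2.** *In the same setting, fix a rational $\kappa>1$. For $w\in P^d$ and $\kappa$-conditioned $M$, it is NP-hard to distinguish*
$$
\mathsf{ADDV}_M(w,Q)=V\qquad\text{from}\qquad\mathsf{ADDV}_M(w,Q)\ge\big(\kappa-(\kappa-1)(\beta_Q(\mu)+\varepsilon)\big)V.
$$

*Proof.* Take $M=I+(\kappa-1)(I-\Pi)$. The cost is then $\mathbb E\|y\|^2+(\kappa-1)\mathbb E\|y-\Pi y\|^2$. The first term is always at least $V$, and it equals $V$ for distributions on $\{0,1\}^d$. Now apply Lemma C.1. $\square$

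### C.2 Matching the Algorithm

**Lemma C.3.** *The infimum of $\beta_{\{0,1\}}(\mu)$ over rational probability vectors $\mu$ on $P$ is $\alpha(P)$.*

*Proof.* Write $\alpha=\alpha(P)$ and $h_p(Z)=2T_p(Z)/\sigma_p-\mathbb EZ^2$. When $Q=\{0,1\}$, each $X_p$ is Bernoulli$(p)$, and expanding (3) gives
$$
\beta_{\{0,1\}}(\mu)=\sup_Z\sum_p\mu_ph_p(Z).
$$
If $\mathbb EZ^2=1$ and $c=\min_pT_p(Z)/\sigma_p$, then $h_p(cZ)\ge c^2$ for every $p$. Hence $\beta_{\{0,1\}}(\mu)\ge\alpha$ for every $\mu$.

For the converse, let $\mathcal K$ be the set of vectors in $\mathbb R^P$ that are coordinatewise at most $(h_p(Z))_p$ for some $Z$. Mixing the laws of two scale mixtures gives a scale mixture, and each $h_p$ is concave in the law. So $\mathcal K$ is convex. By homogeneity,
$$
\min_ph_p(Z)\le2\sqrt\alpha\,\|Z\|_2-\|Z\|_2^2\le\alpha ,
$$
so $\mathcal K$ is disjoint from the open convex set $(\alpha,\infty)^P$. A separating hyperplane has a nonnegative normal. Normalizing it gives a probability vector $\mu$ with $\sum_p\mu_ph_p(Z)\le\alpha$ for all $Z$.

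Finally, $h_p(Z)<0$ when $\|Z\|_2>2$, and $|h_p(Z)|\le4$ otherwise. Replacing $\mu$ by a nearby rational vector $\mu'$ therefore gives $\beta_{\{0,1\}}(\mu')\le\alpha+4\|\mu-\mu'\|_1$. $\square$

Corollary C.2 and Lemma C.3 prove part 2 of Theorem 3.3.

*Proof of Corollary 3.5.* A symmetric $Z$ of unit variance has $T_p(Z)^2\le p\,\mathbb EZ_+^2=p/2$. Hence $\alpha(\{p\})\le\frac1{2(1-p)}\le\frac34$. Apply Lemmas C.1 and C.3 with $P=\{p\}$ and $\varepsilon=\frac1{20}$, and set $B=I-\Pi$. In the YES case the covariance can be made zero. In the NO case its trace is at least $d\,p(1-p)/5$, so its norm is at least $p(1-p)/5$. $\square$

## Appendix D. Vectors of Bounded Precision

### D.1 A Hard Distribution of Offsets

**Lemma D.1.** *Let $Q$ and $L$ be as in Appendix C, and suppose $\Lambda:=b\ln2-2\ln L\ge13$. Then some rational probability vector $\mu$ on $P_b$ has $\beta_Q(\mu)\le2/(\Lambda-10)$.*

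*Proof.* Let $N=2^b$ and $p_k=k/N$. For $1\le k<N$, put $\omega_k=1/p_k-1/p_{k+1}$, and define
$$
S=\sum_k\omega_k\sigma_{p_k}^2,\qquad\mu_{p_k}=\omega_k\sigma_{p_k}^2/S .
$$
Since $\omega_kp_k=1/(k+1)$ and $\sum_k\omega_kp_k^2\le1$, we have
$$
\ln N-1\le\sum_k\omega_kp_k\le S+1. \tag{6}
$$
Define $\theta$ by $1/\theta=S-2\ln(8L)-2$. By (6), $1/\theta\ge\Lambda-9\ge4$.

**One offset.** For $r\ge0$, let $\psi(r)=\mathbf 1[r>\frac14]\min\{r^2,2Lr\}$. We claim that every $x\in Q$ and $t\in\mathbb R$ satisfy
$$
2x(t-\theta)-x(x-1)\le2(t-\theta)_++\psi(|t|). \tag{7}
$$
Write $x=1+e$ or $x=-e$ with $0\le e\le L$. In both cases the left side is at most
$$
2(t-\theta)_++2e\big(|t-\theta|-\tfrac12\big)-e^2.
$$
Since $\theta\le\frac14$, the last two terms total at most $2e(|t|-\frac14)-e^2$. This is at most $\psi(|t|)$, which proves (7).

Let $Z$ and $X_p$ be as in (3). Using $\mathbb EZ=0$ and $\mathbb E(X_p-p)^2=\sigma_p^2+\mathbb E[X_p(X_p-1)]$, we get
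$$
\begin{aligned}
\sigma_p^2-\mathbb E(X_p-p-\sigma_pZ)^2
&=2\theta p+\mathbb E\big[2X_p(\sigma_pZ-\theta)-X_p(X_p-1)\big]-\sigma_p^2\,\mathbb EZ^2\\
&\le2\theta p+\mathbb Ef(\sigma_p|Z|)-\sigma_p^2\,\mathbb EZ^2,
\end{aligned} \tag{8}
$$
where $f(r)=(r-\theta)_++\psi(r)$. The inequality uses (7) and the symmetry of $Z$.

**Summing over offsets.** The function $f$ is nonnegative and nondecreasing, $\sigma_p\le\sqrt p$, and $\omega_k=\int_{p_k}^{p_{k+1}}p^{-2}\,dp$. For $z\ge0$, it follows that
$$
\sum_k\omega_kf(\sigma_{p_k}z)\le\int_0^\infty f(z\sqrt p)\,\frac{dp}{p^2}=z^2\int_0^\infty\frac{2f(r)}{r^3}\,dr .
$$
The last integral equals
$$
\int_\theta^\infty\frac{2(r-\theta)}{r^3}\,dr+\int_{1/4}^{2L}\frac2r\,dr+\int_{2L}^\infty\frac{4L}{r^2}\,dr=\frac1\theta+2\ln(8L)+2=S .
$$
So when (8) is summed with weights $\omega_k$, the terms involving $Z$ on the right contribute at most zero. By (6) and $1/S\le\theta$,
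$$
\beta_Q(\mu)\le\frac{2\theta(S+1)}S\le2\theta(1+\theta)\le\frac2{1/\theta-1}\le\frac2{\Lambda-10}.\qquad\square
$$

### D.2 The Truncated Student Distribution

**Lemma D.2.** *For every $b\ge1$, $\alpha(P_b)\ge2/(b\ln2+25.5)$.*

*Proof.* Let $W$ be exponential with mean one and independent of $G$. Then $Y=G/\sqrt W$ has Student's distribution with two degrees of freedom, whose density is $(2+y^2)^{-3/2}$ (see [Jon02]). It is integrable, so (2) applies to it. Integration gives
$$
p:=\Pr[Y>y]=\frac12\Big(1-\frac y{\sqrt{2+y^2}}\Big),\qquad\mathbb E[Y;Y>y]=\frac1{\sqrt{2+y^2}}=\sqrt2\,\sigma_p .
$$
Thus $T_p(Y)=\sqrt2\,\sigma_p$ for all $p\in(0,1)$.

Let $\delta=2^{-b}$. Set $A=W^{-1/2}$ if $W\ge\delta$ and $A=5\delta^{-1/2}$ otherwise, and let $Z=AG$. Then
$$
\mathbb EZ^2\le25+\int_\delta^\infty\frac{e^{-x}}x\,dx\le b\ln2+25.5 .
$$
It remains to show that $T_p(Z)\ge\sqrt2\,\sigma_p$ for $p\in P_b$. By symmetry, we may assume $\delta\le p\le\frac12$. The minimum in (2) is then attained at some $\theta\ge0$.

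If $\theta\ge\sqrt{2/\delta}$, then already $p\theta\ge\sqrt{2p}\ge\sqrt2\,\sigma_p$.

Otherwise, we compare $Z$ with $Y$. They agree on $\{W\ge\delta\}$. We have $\mathbb EG_+=1/\sqrt{2\pi}$ and $\Pr[W<\delta]\ge\frac34\delta$, so
$$
\begin{aligned}
\mathbb E[(Y-\theta)_+;W<\delta]&\le2\sqrt\delta\;\mathbb EG_+\le0.8\sqrt\delta,\\
\mathbb E[(Z-\theta)_+;W<\delta]&\ge\tfrac34\sqrt\delta\;\mathbb E(5G-\sqrt2)_+\ge\tfrac34\sqrt\delta\,\big(5\,\mathbb EG_+-\tfrac{\sqrt2}2\big)\ge0.9\sqrt\delta .
\end{aligned}
$$
Hence $p\theta+\mathbb E(Z-\theta)_+\ge p\theta+\mathbb E(Y-\theta)_+\ge T_p(Y)$. Normalizing $Z$ to unit variance completes the proof. $\square$

*Proof of Theorem 3.4.* Lemma D.2 gives the lower bound on $\alpha(P_b)$. Lemmas C.3 and D.1 with $L=1$ give the upper bound.

For the algorithm, apply Lemma B.3 with $c^2=2/(b\ln2+25.5)\le\frac12$. The slack between $25.5$ and $26$ absorbs $\varepsilon$.

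For the hardness, map $Q$ affinely so that a longest gap between adjacent levels becomes $(0,1)$. This preserves offsets and approximation ratios, and it gives $L\le s-1$. Now apply Lemma D.1 and Corollary C.2. The slack between $s-1$ and $s$ absorbs $\varepsilon$. $\square$

## Appendix E. NP-Hardness of Approximating $\mathsf{JDV}$

*Proof of Theorem 3.1.* We prove both statements at once by allowing $\kappa=\infty$. Our matrix will have its spectrum in $[1/\kappa,1]$. For finite $\kappa$, multiplying it by $\kappa$ makes it $\kappa$-conditioned and changes no ratio.

**Construction.** Let $Q_0=\{0,1,\dots,s-1\}$, and let $\eta>0$ be small. By Lemma D.1, there are $b$ and $\mu$ with $\beta_{Q_0}(\mu)\le\eta$. Take an instance $(w,\Pi)$ of Lemma C.1 with accuracy $\eta$. With $N=2^b$, we have $4V\le d\le2NV$. Put
$$
M=I-(1-1/\kappa)\Pi,\qquad\gamma=\frac\eta{2N(N+2)},
$$
so that $(N+2)\gamma d\le\eta V$. Form $w'$ by appending to $w$ exactly $\lfloor V/\gamma^2\rfloor+1$ copies of each element of $Q_0$. Let $M'=M\oplus I$.

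**The levels are forced.** Suppose $|Q|\le s$ and some $\mathcal D\in\Omega(w',Q)$ has cost at most $V$. Then every element of $Q_0$ is within $\gamma$ of $Q$, since otherwise its copies alone would cost more than $V$. As $\gamma<\frac12$, the set $Q$ consists of exactly one point within $\gamma$ of each element of $Q_0$.

**The value of $\mathsf{ADV}$.** The choice $Q_0$ shows that $\mathsf{ADV}_{M'}(w',s)\le V$, so an optimal set has the form just described. For such a set, the variance of an original coordinate $i$ is at least $(w_i-\gamma)(1-\gamma-w_i)\ge\sigma_{w_i}^2-\gamma$. Since $1-\Pi_{ii}\le M_{ii}\le1$,
$$
V\ge\mathsf{ADV}_{M'}(w',s)\ge V-\operatorname{tr}\Pi-\gamma d\ge(1-2\eta)V. \tag{9}
$$

**Completeness.** Use the levels $Q_0$ and the distribution from the YES case of Lemma C.1, leaving the appended entries unchanged. The error lies in $U$, so $\mathsf{JDV}_{M'}(w',s)\le V/\kappa$.

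**Soundness.** Suppose $|Q|\le s$ and $\mathcal D\in\Omega(w',Q)$ has cost $C\le V$. Keep the first $d$ entries of a sample, and move each to the nearest point of $Q_0$. Call the result $\tilde w$. Each entry moves by at most $\gamma$, so $\|\mathbb E\tilde w-w\|_\infty\le\gamma$. Using $C\le d/4$, we also get
$$
\mathbb E(\tilde w-w)^\top M(\tilde w-w)\le(\sqrt C+\gamma\sqrt d)^2\le C+2\gamma d .
$$
To remove the bias, let $\lambda=N\gamma$ and
$$
w''=w+\frac{1-\lambda}\lambda\,(w-\mathbb E\tilde w).
$$
Then $\|w''-w\|_\infty\le1/N$, so $w''\in[0,1]^d$. Output $\tilde w$ with probability $1-\lambda$, and otherwise output a random vector in $\{0,1\}^d$ with mean $w''$.

This distribution lies in $\Omega(w,Q_0)$. Its cost under $M$ is at most $C+2\gamma d+\lambda d\le C+\eta V$. Since $M\succeq I-\Pi$, the NO case of Lemma C.1 shows that this cost is at least $(1-2\eta)V$. Therefore
$$
\mathsf{JDV}_{M'}(w',s)\ge(1-3\eta)V.
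$$
Comparing both cases with (9) and taking $\eta$ small in terms of $\varepsilon$ proves the theorem. $\square$
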